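# How Many Covariates Can a Tail-Optimal Design Balance? Sharp Limits in Equally and Unequally Allocated Experiments with General Response

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the difference-in-means estimator in a two-arm experiment with $2n$ subjects, judged by the tail criterion for its mean squared error. Azriel, Krieger and Kapelner identified a benchmark value of this criterion, which blocking attains for every common response type when subjects can be sorted by mean response. We ask for how many covariates any design can attain it when the regression coefficients are unknown. For Gaussian covariates and coefficients of norm at most $b$, the answer depends on the response type. For incidence and proportion responses (logit link) the limit is $\log n/\log\log n$. For count and survival responses (log link) it is $b^{-4}\{\log n/(2e\log\log n)\}^3$. Both limits are sharp, including their constants, at every fixed allocation ratio. Below them a polynomial-time design attains the benchmark, and above them every design misses it by an unbounded factor. Blocking attains it only with at most three covariates. We also find the exponent of the minimax imbalance on both sides of each limit.

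**Keywords:** experimental design, tail criterion, blocking, unequal randomization, generalized linear models, discrepancy

## 1 Background

An experimenter has $2n$ subjects and sees $p$ *covariates* for each before assigning any of them. A fixed number will receive treatment and the rest control. The *design* is the probability distribution from which the allocation is drawn. The *response* may be continuous, an incidence, a proportion, a count or an uncensored survival time, and the treatment effect is estimated by the difference in means.

We show that the response type determines how many covariates a design can balance at no cost to the upper tail of the mean squared error (MSE). We first review the criterion and what is known about balancing many covariates.

### 1.1 The Tail Criterion and Blocking

The MSE over the design depends on the unobserved part of the responses. Kapelner et al. (2021) proposed judging a design by a high quantile of this MSE, approximated by its mean plus a multiple of its standard deviation.

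Azriel, Krieger and Kapelner (2022), henceforth AKK, extended the criterion to general responses and unequal allocation. Their Theorem 3.6 and Remark 3.1 show that a design with $o(n)$ blocks attains a benchmark value, provided the squared imbalance of the mean responses is $o(\sqrt n)$. This conclusion is the same for every response type.

With one covariate, small imbalance comes from sorting the subjects. With several, the correct order depends on unknown coefficients. AKK observe that in practice blocking is confined to about three covariates, and they call for other designs that attain the benchmark.

### 1.2 Balancing Many Covariates

Kallus (2018) formulates balance as a minimax problem over a class of mean functions. The Gram–Schmidt walk of Bansal et al. (2019), developed as a design by Harshaw et al. (2024), balances linear functions while remaining highly random. Harshaw (2021) gives a kernel version. Karnin and Liberty (2019) use discrepancy methods to bound the imbalance of sigmoid and other analytic functions on bounded data.

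The closest work is Cytrynbaum (2026), who studies minimax imbalance under equal assignment probabilities. He shows that matched pairs leave imbalance of order at least $n^{1-2/p}$, even for linear means. Over classes of fixed smoothness $s$, every design leaves imbalance of order at least $n^{1-2s/p}$. A kernel Gram–Schmidt walk nearly attains that rate when $2s\le p$. He also gives faster rates for additive models.

Over a class of fixed smoothness, then, imbalance $o(\sqrt n)$ permits only a bounded number of covariates. The generalized linear models (GLMs) of AKK are analytic, and they are not additive on the response scale. These results therefore do not determine what is possible for them.

### 1.3 The Number of Covariates and the Response Type

For how many covariates can the benchmark be attained in each of these GLMs? To our knowledge this question has not been studied. We answer it for both nonlinear links in AKK's list, with matching upper and lower bounds. The lower bounds apply to every design, whatever its computational cost.

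The two links behave very differently. Suppose $p$ lies between $\log n$ and $\log^2 n$. For a count response, a design can reduce the imbalance from order $n$ to at most $n^{o(1)}$. For an incidence response, no design reduces it below $n^{1-o(1)}$.

Section 2 gives the setting, Section 3 states the results and Section 4 discusses them. The proofs are in the Supplementary Information.

## 2 Problem Setup

Write $N=2n$ and $L=\log N$. Exactly $n_T=rn$ subjects are treated, where $r\in(0,1]$ is a fixed rational number. Let $\tilde r=2-r$, so equal allocation is $r=\tilde r=1$. An allocation is $w\in\{-1,+1\}^N$, with $+1$ denoting treatment. The covariates are $X=(x_1,\dots,x_N)$, and their dimension $p$ may depend on $n$.

**Assumption 2.1.** A design $W$ may depend on $X$. It always treats exactly $n_T$ subjects, and $\mathbb P(W_i=1\mid X)=r/2$ for every $i$.

This is the design space of AKK. The matrix $\Sigma_W=\operatorname{Var}[W\mid X]$ has diagonal entries $r\tilde r\le1$. Each centered allocation $u=w-(r-1)\mathbf 1$ satisfies

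$$\sum_i u_i=0,\qquad r\le |u_i|\le 2. \tag{1}$$

For potential outcomes $y_T,y_C$, the difference in means is unbiased for the sample average treatment effect. Its MSE over the design is $v^\top\Sigma_Wv/N^2$, where $v=y_T/r+y_C/\tilde r$. Write $v=\mu+Z$, with mean part

$$\mu_i=\frac{g(\beta_0+\beta_T+\beta^\top x_i)}{r}+\frac{g(\beta_0-\beta_T+\beta^\top x_i)}{\tilde r}$$

and noise $Z$. The function $g$ is given in Table 1.

| Response type | Link | $g(t)$ |
|---|---|---|
| Continuous | identity | $t$ |
| Incidence, proportion | logit | $1/(1+e^{-t})$ |
| Count, survival | log | $e^t$ |

*Table 1: The response types and mean models of AKK.*

**Assumption 2.2.** The $x_i$ are independent $\mathcal N(0,I_p)$ vectors.

**Assumption 2.3.** For fixed $b>0$ and $M\ge1$, the unknown parameter $\vartheta=(\beta_0,\beta_T,\beta)$ satisfies $\|\beta\|\le b$ and $|g(\beta_0\pm\beta_T)|\le M$.

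Thus $b$ bounds the standard deviation of the linear predictor, and $M$ bounds the mean response at $x=0$. Under the logit link the second condition always holds.

**Assumption 2.4.** Given $X$, the $Z_i$ are independent of each other and of $W$, have mean zero, and satisfy $\mathbb E[Z_i^4\mid X]\le C_Z(1+\mu_i^4)$ for a fixed $C_Z$.

This covers the normal, Bernoulli, beta, Poisson and Weibull responses simulated by AKK.

Fix the multiplier $c_q>0$ that corresponds to the quantile level $q$. After rescaling and removing a term that does not depend on the design, the tail criterion is

$$\tilde Q_q=\mathcal B_1+c_q\sqrt{\operatorname{Var}_Z[v^\top\Sigma_Wv]},\qquad \mathcal B_1=\mu^\top\Sigma_W\mu=\mathbb E_W[(u^\top\mu)^2].$$

We call $\mathcal B_1$ the *imbalance*. The *benchmark* is

$$Q_q^*=c_q\,r\tilde r\Big(\sum_i\operatorname{Var}[Z_i^2\mid X]\Big)^{1/2}.$$

Under AKK's moment assumptions, $Q_q^*/\sqrt n$ converges to the value in their Theorems 3.4 and 3.6(iii). We use it as a target and do not rely on those theorems. Define

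$$\mathcal E(W)=\frac1{\sqrt n}\sup_\vartheta\mathbb E_X\big[(\tilde Q_q-Q_q^*)_+\big],\qquad \mathcal B^*(n,p)=\inf_W\sup_\vartheta\mathbb E_X[\mathcal B_1].$$

A sequence of designs is *tail-optimal* if $\mathcal E(W)\to0$. The quantity $\mathcal B^*$ is the *minimax imbalance*. In both definitions the parameter is fixed before the subjects are sampled, and the design sees the covariates but not the parameter.

Constants $c,C>0$, and constants implicit in $O(\cdot)$, depend only on $r,b,M,C_Z,c_q$. They may change from line to line.

## 3 Analyzing Designs

We first separate balance from randomness. Let

$$\mathcal D=\|\Sigma_W-r\tilde rI\|_F,\qquad \rho_{\max}=\max_i\mathbb E[Z_i^2\mid X],$$

and let $\lambda_{\max}$ be the largest eigenvalue of $\Sigma_W$. Put $\eta=\exp(-L^{2/3})$. We call a design *nearly completely random* if $\mathcal D^2\le\eta N+7$ for every $X$. Complete randomization qualifies, since it has $\mathcal D^2\le2$.

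**Lemma 3.1.** *For each link, $\sup_\vartheta\mathbb E_X\rho_{\max}\le e^{O(\sqrt L)}$, and every design satisfies*

$$\tfrac12\mathcal B_1-2c_q^2\lambda_{\max}\rho_{\max}\ \le\ \tilde Q_q-Q_q^*\ \le\ 2\mathcal B_1+C\rho_{\max}(1+\mathcal D). \tag{2}$$

*Moreover:*

*(i) Nearly completely random designs with $\sup_\vartheta\mathbb E_X\mathcal B_1=o(\sqrt n)$ are tail-optimal.*

*(ii) If $\mathcal B^*/\sqrt n\to\infty$, then $\inf_W\mathcal E(W)\to\infty$.*

*(iii) $\mathcal B^*(n,p)$ is nondecreasing in $p$. A bound on $\sup_\vartheta\mathbb E_X\mathcal B_1$ attained by a nearly completely random design is also attained by such a design for every smaller $p$.*

The proof is in Section A.1. The left inequality in (2) shows that designs with bounded $\lambda_{\max}$ cannot improve on the benchmark at scale $\sqrt n$.

### 3.1 The Limit for Block Designs

A block design partitions the subjects and completely randomizes a fraction $r/2$ of each block to treatment, independently across blocks. We allow unequal block sizes and any dependence of the partition on $X$.

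**Theorem 3.1.** *For each link in Table 1, tail-optimal block designs exist if $p\le3$. If $p\ge4$, every sequence of block designs has $\liminf\mathcal E(W)>0$.*

The practical limit noted by AKK is therefore also the exact asymptotic limit. The proof, in Section A.2, uses the familiar nearest-neighbor obstruction behind Cytrynbaum's (2026) bound for pairs. Jin (2026) finds the same boundary for inexact matching without adjustment.

### 3.2 A Balanced Design That Is Nearly Completely Random

To go beyond three covariates we balance a feature vector $\psi_i$ attached to each subject. The design must keep the arm sizes and assignment probabilities exact at any allocation ratio.

Start every subject at treatment probability $r/2$ and round these probabilities to zero or one, one binary digit at a time. At each digit, pair at random the subjects who need rounding. A Gram–Schmidt walk on the feature differences then decides which member of each pair moves up. We call this the *halving design*. Section A.3 defines it formally.

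**Theorem 3.2.** *Let $\psi_1,\dots,\psi_N$ be vectors of norm at most $\xi$ in a Hilbert space. The halving design satisfies Assumption 2.1, is nearly completely random, and has $\lambda_{\max}\le9$. For every $\mu\in\mathbb R^N$ and every $h$ in the space,*

$$\mathcal B_1\le\frac{24\,\xi^2\|h\|^2}{\eta}+18\sum_i\big(\mu_i-\langle h,\psi_i\rangle\big)^2. \tag{3}$$

The design combines known tools. Digit-by-digit rounding is used by Lovász et al. (1986), and pairing to preserve a cardinality by Doerr (2006). The form of (3) follows the ridge bound of Harshaw et al. (2024). Choosing the pairs at random is what keeps $\Sigma_W$ close to $r\tilde rI$.

It remains to choose features for each link and to show that no other design does better.

### 3.3 Incidence and Proportion Responses

**Theorem 3.3.** *Under the logit link, suppose $p\sim\gamma\log n/\log\log n$ with $0<\gamma<\infty$. Then*

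$$\mathcal B^*(n,p)=n^{\min(\gamma/2,\,1)+o(1)},$$

*and a nearly completely random design attains this rate.*

The proof is in Section A.4. For the upper bound, polynomials of degree about $L^{3/2}$ approximate the logistic mean on the whole sample. They form a space of dimension about $L^{p/2}\approx n^{\gamma/2}$.

The lower bound reaches the same number by counting subjects. About $L^{p/2}$ subjects at the edge of a Gaussian sample have no close neighbor. A Fourier transform in the intercept shows that no allocation can cancel their contributions for all logistic models at once.

That argument lets the intercept vary widely, so it includes very rare outcomes. The next result, proved in Section A.6, shows that the order of the limit does not depend on them.

**Theorem 3.4.** *Under the logit link, suppose it is known that $\beta_0=\beta_T=0$. If $p\ge(2+\epsilon)\log n/\log\log n$ for a fixed $\epsilon>0$, the minimax imbalance is still $n^{1-o(1)}$.*

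### 3.4 Count and Survival Responses

For $p\ge L^2$ and large $n$, let $k=k(n,p)$ be the largest integer such that

$$p^j/j!\le N\quad\text{for all }0\le j\le k.$$

Roughly, $k$ is the highest order at which there are fewer covariate interactions than subjects.

**Theorem 3.5.** *Under the log link, uniformly over $p\ge L^2$,*

$$\mathcal B^*(n,p)=\frac{N\,b^{2k}}{k!}\,\exp\{O(L^{2/3})\},$$

*and a nearly completely random design attains this rate. In particular, if $p\ge L^2$ and $p=(\log n)^{\kappa+o(1)}$ with $2\le\kappa<\infty$, then*

$$\mathcal B^*(n,p)=n^{\,1-\frac1{\kappa-1}+o(1)}.$$

The proof is in Section A.7. When $\|\beta\|=b$, the interactions of order $j$ contribute a multiple of $b^{2j}/j!$ to the variance of $e^{\beta^\top x}$. The design controls the orders up to $k$. No allocation balances order $k+2$ better than chance does, apart from a constant factor.

### 3.5 The Limits for All Designs

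Define

$$p^*_{\rm logit}=\frac{\log n}{\log\log n},\qquad p^*_{\log}=\frac1{b^4}\left(\frac{\log n}{2e\log\log n}\right)^3.$$

The following is our main result. It is proved in Section A.8.

**Theorem 3.6.** *Under Assumptions 2.1–2.4, let $p^*=p^*_{\rm logit}$ for the logit link and $p^*=p^*_{\log}$ for the log link. Fix $\epsilon\in(0,1)$.*

*(i) If $p\le(1-\epsilon)p^*$, there is a tail-optimal sequence of designs. They can be sampled in polynomially many arithmetic operations and do not use $b$, $M$, $c_q$ or the noise distribution.*

*(ii) If $p\ge(1+\epsilon)p^*$, then $\inf_W\mathcal E(W)\to\infty$.*

**Remark 3.1.** The lower bounds are not caused by rare samples. In each proof we place a prior on $\vartheta$. With probability tending to one over $X$, *every allocation* has prior-averaged squared imbalance at least as large as claimed.

**Remark 3.2.** The identity link allows far more covariates. Take $\psi_i=x_i$ in Theorem 3.2 and use $\Sigma_W\mathbf 1=0$. This gives $\mathbb E_X\mathcal B_1\le C(p+L)/\eta$, so tail-optimal designs exist for $p\le n^{1/2-\epsilon}$. This case is ordinary vector balancing, and we do not claim that the range is sharp.

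## 4 Discussion

With one covariate, the same block design serves every response type. With many, the response type matters. The benchmark can be attained with polynomially many covariates for a linear mean, about $\log^3n$ for a log-linear mean, and fewer than $\log n$ for a logistic mean.

The logistic mean is the hardest of the three although it is the only bounded one. The reason is that the logistic function has complex poles, so its high-order components decay slowly. Unequal allocation changes neither of the two limits in Theorem 3.6.

Beyond these limits, imbalance contributes more to the tail criterion than the unavoidable fluctuation of the noise does. This concerns the MSE at relative order $n^{-1/2}$, and it does not imply that balancing is useless there. The limits also involve $\log\log n$ and should not be read as numerical rules for a trial of a given size. We have not studied finite-sample performance.

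Several questions remain. When the logistic intercepts are known to be zero, Theorems 3.3 and 3.4 place the limit between $p^*_{\rm logit}$ and $2p^*_{\rm logit}$, and we have not determined the constant. The logit upper bound holds for any covariates with $\max_i\|x_i\|^2=O(\log n)$, but the other bounds in Sections 3.3 and 3.4 use normality. The probit link and censored survival times are also open.

---

# Supplementary Information

## A Technical Proofs

Throughout, $n$ is sufficiently large and $R=\max_i\|x_i\|$. The vector $\theta$ is uniform on the unit sphere of $\mathbb R^p$ and independent of $X$. For any prior on the parameter set,

$$\mathcal B^*\ \ge\ \mathbb E_X\Big[\min_u\ \mathbb E_{\vartheta}(u^\top\mu)^2\Big], \tag{4}$$

where the minimum is over centered allocations. This holds because a design does not depend on $\vartheta$.

### A.1 Balance and Randomness (Proof of Lemma 3.1)

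For all three links, $|\mu_i|\le Ce^{|\beta^\top x_i|}$. Assumption 2.4 then gives $\mathbb E_XQ_q^*\le C\sqrt N$. With $m=\sqrt L$ it also gives

$$\mathbb E_X\rho_{\max}\le C\Big(\sum_i\mathbb E\,e^{2m|\beta^\top x_i|}\Big)^{1/m}\le C\big(2Ne^{2m^2b^2}\big)^{1/m}=e^{O(\sqrt L)}. \tag{5}$$

Condition on $X$, write $\rho_i=\mathbb EZ_i^2$, and expand

$$v^\top\Sigma_Wv=\mathcal B_1+2\mu^\top\Sigma_WZ+Z^\top\Sigma_WZ.$$

By independence,

$$\operatorname{Var}[Z^\top\Sigma_WZ]=(r\tilde r)^2\sum_i\operatorname{Var}[Z_i^2]+2\sum_{i\ne j}(\Sigma_W)_{ij}^2\rho_i\rho_j.$$

So $c_q$ times the standard deviation of the quadratic term lies between $Q_q^*$ and $Q_q^*+\sqrt2c_q\rho_{\max}\mathcal D$. For the linear term, $c_q$ times the standard deviation is at most

$$2c_q\sqrt{\lambda_{\max}\rho_{\max}\mathcal B_1}\le\tfrac12\mathcal B_1+2c_q^2\lambda_{\max}\rho_{\max}.$$

The triangle inequality for standard deviations and the bound $\lambda_{\max}\le1+\mathcal D$ give (2).

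Part (i) follows from (2), since $e^{O(\sqrt L)}(1+\sqrt{\eta N+7})=o(\sqrt N)$. Part (ii) follows from $\tilde Q_q\ge\mathcal B_1$ and $\mathbb E_XQ_q^*\le C\sqrt N$.

For (iii), append simulated independent normal covariates, which have coefficient zero, and run the design for the larger dimension. Every conditional design has the same mean, so the resulting $\Sigma_W$ is the average of the conditional covariance matrices. The claim follows because $\mathcal B_1$ is linear in $\Sigma_W$ and $\mathcal D$ is convex. ∎

### A.2 Block Designs (Proof of Theorem 3.1)

Within a block $I$, the off-diagonal entries of $\Sigma_W$ equal $-r\tilde r/(|I|-1)$. A design with $B$ blocks therefore has $\lambda_{\max}\le2$, $\mathcal D^2\le2B$ and

$$\mathcal B_1=r\tilde r\sum_I\frac1{2(|I|-1)}\sum_{i,j\in I}(\mu_i-\mu_j)^2. \tag{6}$$

**The case $p\le3$.** Regard the covariates as points of $\mathbb R^3$. The Hilbert curve $H$ maps $[0,1]$ onto $[-1,1]^3$ and satisfies $\|H(t)-H(t')\|\le C|t-t'|^{1/3}$. Write $x_i=RH(t_i)$ and sort the subjects by $t_i$.

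Cut the list into consecutive blocks with sizes between $N^{1/10}$ and $3N^{1/10}$, each a multiple of the denominator of $r/2$. Then $B\le N^{9/10}$, so the design is nearly completely random.

Let $\ell_I$ be the range of the $t_i$ in block $I$, so that $\sum_I\ell_I\le1$. Within $I$ we have $|\mu_i-\mu_j|\le CRe^{bR}\ell_I^{1/3}$. By (6) and Hölder's inequality,

$$\mathcal B_1\le CR^2e^{2bR}N^{1/10}B^{1/3}\le CR^2e^{2bR}N^{2/5}.$$

As in (5), $\mathbb E[R^2e^{2bR}]\le e^{O(\sqrt L)}$. Lemma 3.1(i) applies.

**The case $p\ge4$.** Let $x_i'$ consist of the first four coordinates of $x_i$. Consider the four parameters with $\beta_0=\beta_T=0$ and $\beta=be_m$, for $m=1,\dots,4$.

Since $g'$ is positive and continuous, whenever $\|x_i'\|_\infty\le1$ the sum of $(\mu_i-\mu_j)^2$ over these parameters is at least $c\min(1,\|x_i'-x_j'\|_\infty^2)$. By (6), for every partition the sum of the four imbalances is at least

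$$c\sum_{i:\|x_i'\|_\infty\le1}\min\Big(1,\ \min_{j\ne i}\|x_i'-x_j'\|_\infty^2\Big).$$

A cube of half-width $N^{-1/4}$ in $\mathbb R^4$ has Gaussian measure at most $16/(4\pi^2N)<1/(2N)$. Given $x_i'$, its nearest neighbor is thus farther than $N^{-1/4}$ with probability at least $1/2$. Hence $\sup_\vartheta\mathbb E_X\mathcal B_1\ge c\sqrt N$. The left inequality in (2), together with (5), completes the proof. ∎

### A.3 The Halving Design (Proof of Theorem 3.2)

We use the following guarantee of Harshaw et al. (2024). Given vectors $a_1,\dots,a_m$ of norm at most $\xi_0$ and $\phi\in(0,1)$, the Gram–Schmidt walk design produces, in polynomial time, a random $S\in\{-1,1\}^m$ with

$$\mathbb ES=0,\qquad \operatorname{Var}[S]\preceq\phi^{-1}I,\qquad \operatorname{Var}\Big[\sum_lS_l\langle h,a_l\rangle\Big]\le\frac{\xi_0^2\|h\|^2}{1-\phi}\quad\text{for all }h. \tag{7}$$

Only the Gram matrix of the $a_l$ is needed. We take $\phi=1/(1+\eta)$ and $\xi_0=2\xi$.

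**Construction.** Let $J=\lceil\log_2N\rceil$ and $m_0=\lfloor2^Jr/2\rfloor$. Choose a uniformly random set $A$ of $2^Jn_T-Nm_0$ subjects, and put

$$t^{(J)}=2^{-J}(m_0\mathbf 1+\mathbf 1_A).$$

This vector lies in $[0,1]^N$, sums to $n_T$, and has mean $(r/2)\mathbf 1$. Also $\operatorname{Var}[2t^{(J)}]\preceq2N^{-2}I$.

For $j=J,\dots,1$, do the following.

1. Let $A_j$ be the set of $i$ for which the integer $2^jt_i^{(j)}$ is odd. Its size is even, because these integers sum to $2^jn_T$.
2. Pair the members of $A_j$ uniformly at random, and apply (7) to the differences $\psi_i-\psi_{i'}$ of the pairs.
3. For a pair $(i,i')$ with sign $S$, add $2^{-j}S$ to coordinate $i$ and subtract it from coordinate $i'$. Call the result $t^{(j-1)}$.

Each step preserves the sum, stays in $[0,1]^N$ and has conditional mean zero. The entries of $t^{(j-1)}$ are multiples of $2^{1-j}$. Hence $W=2t^{(0)}-\mathbf 1$ satisfies Assumption 2.1.

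**Randomness.** The increments $\Delta_j=2(t^{(j-1)}-t^{(j)})$ are martingale differences, so

$$\Sigma_W=\operatorname{Var}[2t^{(J)}]+\sum_j\mathbb E[\Delta_j\Delta_j^\top].$$

The diagonal of this identity gives $\sum_j4^{1-j}\mathbb P(i\in A_j)\le r\tilde r$.

Given the past and the pairing, (7) bounds the covariance of $\Delta_j$ by

$$(1+\eta)4^{1-j}\sum_{\text{pairs}}(e_i-e_{i'})(e_i-e_{i'})^\top.$$

Let $m=|A_j|\ge2$; an empty $A_j$ contributes nothing. Averaged over pairings, the last sum has diagonal entries $1$ and off-diagonal entries $-1/(m-1)$ on $A_j$. It is therefore at most $\{1+1/(m-1)\}\operatorname{Diag}(\mathbf 1_{A_j})$. The part with factor $1/(m-1)$ has trace at most $2$.

Summing over $j$ gives

$$\Sigma_W\preceq(1+\eta)r\tilde rI+D,$$

where $D$ is diagonal and nonnegative with $\operatorname{tr}D\le 2/N+2\cdot\frac43\cdot2\le7$. Thus $\lambda_{\max}\le9$. Taking the trace against $\Sigma_W$,

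$$\mathcal D^2=\operatorname{tr}(\Sigma_W^2)-N(r\tilde r)^2\le r\tilde r\{(1+\eta)r\tilde rN+7\}-N(r\tilde r)^2\le\eta N+7.$$

**Balance.** Put $f_i=\langle h,\psi_i\rangle$. Since $1/(1-\phi)\le2/\eta$, the last bound in (7) gives

$$f^\top\Sigma_Wf\le\frac2N\xi^2\|h\|^2+\frac43\cdot\frac{8\xi^2\|h\|^2}{\eta}\le\frac{12\xi^2\|h\|^2}\eta.$$

Finally, $\mathcal B_1\le2f^\top\Sigma_Wf+2\lambda_{\max}\|\mu-f\|^2$, which gives (3). ∎

### A.4 The Logit Link (Proof of Theorem 3.3)

It suffices to treat $0<\gamma<2$. For $\gamma\ge2$, the lower bound then follows from Lemma 3.1(iii), and complete randomization gives $\mathcal B_1\le CN$.

Since $p\le L$, Gaussian concentration gives $\mathbb P(R>4\sqrt L)\le N^{-3}$.

**Upper bound.** We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). Suppose a function is analytic and bounded by $1$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $1+y$. Then it is within $2(1+y)^{-\ell}/y$ of a polynomial of degree $\ell$ on $[-1,1]$.

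The logistic function satisfies $|g(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$. For every real $a$, the theorem therefore applies to $t\mapsto g(a+4b\sqrt L\,t)$ with $y=\pi/(8b\sqrt L)$. With $\ell=\lceil L^{3/2}\log L\rceil$, the error is at most $1/N$.

Let $E\subseteq\mathbb R^N$ be the space of values at $x_1,\dots,x_N$ of polynomials of total degree at most $\ell$. If $R\le4\sqrt L$, then for every $\vartheta$ there is $f\in E$ with

$$\|\mu-f\|_\infty\le C/N,\qquad \|f\|_\infty\le C.$$

Since $\ell/p=L^{1/2+o(1)}$,

$$d:=\dim E\le\binom{p+\ell}{p}\le\{e(1+\ell/p)\}^p=N^{\gamma/2+o(1)}.$$

The equivalence theorem of Kiefer and Wolfowitz (1960) provides probability weights on the subjects and a basis $f^1,\dots,f^d$ of $E$, orthonormal under those weights, with $\sum_m(f_i^m)^2\le d$ for every $i$.

Take $\psi_i=(f_i^1,\dots,f_i^d)$. Then $\xi^2\le d$. By orthonormality, each $f\in E$ has the form $f_i=\langle h,\psi_i\rangle$ with $\|h\|\le\|f\|_\infty$.

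By (3), $\mathcal B_1\le Cd/\eta$ when $R\le4\sqrt L$. Otherwise $\mathcal B_1\le9\|\mu\|^2\le CN$. Hence $\sup_\vartheta\mathbb E_X\mathcal B_1\le N^{\gamma/2+o(1)}$.

**Lower bound.** The proof has three steps.

*Step 1: many subjects are isolated.* Let $\delta^2=6\log L$. Call a subject *isolated* if no other subject's covariates are within distance $\delta$ of its own.

Fix $t\in(1-\gamma/2,1)$ and put $R_0=\sqrt{2tL}$. If $\|x\|\ge R_0$, the Gaussian measure of the ball of radius $\delta$ about $x$ is at most

$$\frac{(\delta^2/2)^{p/2}}{\Gamma(p/2+1)}e^{-(R_0-\delta)^2/2}\le\Big(\frac{e\delta^2}p\Big)^{p/2}e^{-(R_0-\delta)^2/2}=N^{-\gamma/2-t+o(1)}=o(1/N).$$

The number of subjects with $\|x_i\|\ge R_0$ is binomial, with mean

$$m\ge N\,\mathbb P(x_{11}\ge R_0)=N^{1-t-o(1)}\to\infty.$$

The expected number of these subjects that are not isolated is $o(m)$. So with probability tending to one, at least $m/2$ subjects are isolated and $R\le4\sqrt L$. Fix such an $X$ and any centered allocation $u$.

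*Step 2: isolated subjects force imbalance at moderate frequencies.* Let $s=L/\log L$ and $\omega\sim\mathcal N(0,sI_p)$. Then

$$\mathbb E_\omega\Big|\sum_ju_je^{\mathrm i\omega^\top x_j}\Big|^2=u^\top Ku,\qquad K_{ij}=e^{-s\|x_i-x_j\|^2/2}.$$

Every off-diagonal entry involving an isolated subject is at most $e^{-s\delta^2/2}=N^{-3}$. The submatrix on the remaining subjects is positive semidefinite. By (1),

$$u^\top Ku\ge r^2m/2-4/N\ge N^{1-t-o(1)}. \tag{8}$$

*Step 3: logistic means control those frequencies.* Define

$$F(\theta,a)=\sum_ju_j\,g(a+b\theta^\top x_j).$$

Since $g(z)\le e^z$, $1-g(z)\le e^{-z}$ and $\sum_ju_j=0$, we have $|F(\theta,a)|\le2Ne^{bR-|a|}$. In particular $\int_{|a|>2L}|F|\,da\le1$.

The logistic density $g'$ has characteristic function $\pi\zeta/\sinh(\pi\zeta)$. Integration by parts gives, for $\zeta>0$,

$$\sum_ju_je^{\mathrm i\zeta b\theta^\top x_j}=\frac{\mathrm i\sinh(\pi\zeta)}{\pi}\int_{-\infty}^\infty F(\theta,a)e^{-\mathrm i\zeta a}\,da.$$

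Write $\omega=\zeta b\theta$, where $\zeta=\|\omega\|/b$ is independent of the uniform direction $\theta$. Let $\beta_0$ be uniform on $[-2L,2L]$. The last identity and the Cauchy–Schwarz inequality yield

$$u^\top Ku\le\mathbb E\big[e^{2\pi\|\omega\|/b}\big]\Big(32L^2\,\mathbb E_{\theta,\beta_0}F(\theta,\beta_0)^2+2\Big).$$

By Gaussian concentration,

$$\mathbb E\,e^{2\pi\|\omega\|/b}\le\exp\big(2\pi\sqrt{sp}/b+2\pi^2s/b^2\big)=N^{o(1)}.$$

Together with (8), this gives $\mathbb E_{\theta,\beta_0}F^2\ge N^{1-t-o(1)}$, uniformly in $u$.

For the parameter $(\beta_0,0,b\theta)$ we have $u^\top\mu=(1/r+1/\tilde r)F(\theta,\beta_0)$. Apply (4) and let $t\downarrow1-\gamma/2$. ∎

### A.5 Components That No Allocation Can Balance

We recall standard facts on spherical harmonics (Dai and Xu, 2013). Let $p\ge4$ and let $T$ be the first coordinate of $\theta$. Let $P_0,P_1,\dots$ be the orthonormal polynomials for the law of $T$, with positive leading coefficients. They satisfy

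$$tP_j(t)=\alpha_{j+1}P_{j+1}(t)+\alpha_jP_{j-1}(t),\qquad \alpha_j^2=\frac{j(j+p-3)}{(2j+p-2)(2j+p-4)}\quad(j\ge1), \tag{9}$$

with $\alpha_0=0$. The $\alpha_j$ are nondecreasing, and the formula gives

$$\alpha_j^2\ge\frac j{2(2j+p)},\qquad \alpha_j^2\ge\frac jp\,e^{-4j/p}. \tag{10}$$

The spaces $\mathcal H_\ell$ of spherical harmonics of degree $\ell$ are mutually orthogonal and have dimension $d_\ell\ge\binom{p+\ell-2}{\ell}$. For a unit vector $z$, the function $\theta\mapsto P_\ell(\theta^\top z)$ is a unit vector in $\mathcal H_\ell$. Its inner product with $f\in\mathcal H_\ell$ is $f(z)/\sqrt{d_\ell}$.

Put $\hat g_\ell(a)=\mathbb E[g(aT)P_\ell(T)]$.

**Lemma A.1.** *Suppose $\epsilon_0:=\sqrt{N/d_\ell}\le1$. With probability at least $1-160\epsilon_0/r^2$, every centered allocation satisfies*

$$\mathbb E_\theta\Big(\sum_iu_i\,g(b\theta^\top x_i)\Big)^2\ge\frac{r^2}2\sum_i\hat g_\ell(b\|x_i\|)^2.$$

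The idea that harmonics of dimension larger than the sample size act like noise appears in kernel regression (Ghorbani et al., 2021). Here the degree must grow with $n$. We use decoupling and symmetrization, as in the cut-norm estimates of Rudelson and Vershynin (2007).

*Proof.* Condition on the norms $\|x_i\|$. Let $s_i=\hat g_\ell(b\|x_i\|)$ and $\sigma^2=\sum_is_i^2$. The projection of $\theta\mapsto g(b\theta^\top x_i)$ onto $\mathcal H_\ell$ is

$$V_i(\theta)=s_iP_\ell(\theta^\top x_i/\|x_i\|).$$

The $V_i$ are independent, with $\|V_i\|=|s_i|$ and $\mathbb E\langle V_i,f\rangle^2=s_i^2\|f\|^2/d_\ell$ for $f\in\mathcal H_\ell$. Hence

$$\sum_i\mathbb E|\langle V_i,f\rangle|\le\epsilon_0\sigma\|f\|. \tag{11}$$

The left side of the lemma is at least

$$\Big\|\sum_iu_iV_i\Big\|^2\ge r^2\sigma^2-4\Omega,\qquad \Omega=\max_{z\in[-1,1]^N}\Big|\sum_{i\ne j}z_iz_j\langle V_i,V_j\rangle\Big|.$$

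By Markov's inequality, it suffices to show that $\mathbb E\Omega\le20\epsilon_0\sigma^2$.

For an index set $I$, let $\mathcal F_I=\{\sum_{j\notin I}z_jV_j:|z_j|\le1\}$. If $I$ is a uniformly random subset, a sum over $i\ne j$ equals four times the expected sum over $i\in I$, $j\notin I$. It is therefore enough to prove, for each fixed $I$,

$$\mathbb E\sup_{f\in\mathcal F_I}\sum_{i\in I}|\langle V_i,f\rangle|\le5\epsilon_0\sigma^2. \tag{12}$$

Let $S_i$ be independent uniform signs. For any fixed bounded $\mathcal F\subset\mathcal H_\ell$ and index set $A$, symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Chapter 4) and (11) give

$$\mathbb E\sup_{f\in\mathcal F}\sum_{i\in A}|\langle V_i,f\rangle|\le\epsilon_0\sigma\sup_{f\in\mathcal F}\|f\|+2\,\mathbb E\sup_{f\in\mathcal F}\Big\langle\sum_{i\in A}S_iV_i,f\Big\rangle. \tag{13}$$

First take $A=I^c$ and let $\mathcal F$ be the unit ball. By duality, (13) gives

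$$\mathbb E\sup_{f\in\mathcal F_I}\|f\|\le\epsilon_0\sigma+2\sigma\le3\sigma.$$

Next condition on $(V_j)_{j\notin I}$ and take $A=I$ and $\mathcal F=\mathcal F_I$. The first term in (13) has expectation at most $3\epsilon_0\sigma^2$. With $G=\sum_{i\in I}S_iV_i$, the second has expectation

$$2\,\mathbb E\sum_{j\notin I}|\langle V_j,G\rangle|\le2\epsilon_0\sigma\,\mathbb E\|G\|\le2\epsilon_0\sigma^2,$$

by (11) and independence. This proves (12). ∎

### A.6 The Logit Link with Known Intercepts (Proof of Theorem 3.4)

Complete randomization gives the upper bound $CN$. The monotonicity argument of Lemma 3.1(iii) applies to the restricted parameter set. For the lower bound we may therefore assume $p\sim\gamma L/\log L$ with $\gamma>2$.

Choose an odd $\ell\sim L^{3/2}/\log L$. Then $d_\ell\ge(\ell/p)^{p-2}=N^{\gamma/2+o(1)}$, so $d_\ell/N\to\infty$.

The partial fraction expansion of the logistic function is

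$$g(at)=\frac12+\frac2a\sum_{m\ge0}\frac t{t^2+y_m^2},\qquad y_m=\frac{(2m+1)\pi}a.$$

For $y>0$, put $G_j(y)=\mathrm i^{-j}P_j(\mathrm iy)$. By (9),

$$\alpha_{j+1}G_{j+1}=yG_j+\alpha_jG_{j-1},\qquad G_0=1.$$

So every $G_j$ is positive. Since $\alpha_j\le\alpha_{j+1}$, induction and (10) give

$$G_\ell(y)\le\prod_{j=1}^\ell(1+y/\alpha_j)\le\exp\{y(2\ell+3\sqrt{p\ell})\}.$$

Let $A=P_\ell(\mathrm iy)/(\mathrm iy)=(-1)^{(\ell-1)/2}G_\ell(y)/y$. The odd polynomial $P_\ell(t)-At$ vanishes at $\pm\mathrm iy$. Its quotient by $t^2+y^2$ is a polynomial of degree less than $\ell$, and so is orthogonal to $P_\ell$. Therefore

$$\mathbb E\frac{TP_\ell(T)}{T^2+y^2}=\frac1A\,\mathbb E\frac{P_\ell(T)^2}{T^2+y^2}.$$

The sign of this expression does not depend on $y$. Keeping only the term $m=0$ of the expansion,

$$|\hat g_\ell(a)|\ge\frac{2y_0}{a(1+y_0^2)\,G_\ell(y_0)}.$$

For $a\in[b\sqrt p/2,\,2b\sqrt p]$ we have $\log G_\ell(y_0)\le C(\ell/\sqrt p+\sqrt\ell)=o(L)$. Thus $|\hat g_\ell(a)|\ge N^{-o(1)}$ on this interval.

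With probability tending to one, at least $N/2$ of the values $b\|x_i\|$ lie in the interval. Lemma A.1 and (4) give the lower bound $N^{1-o(1)}$. ∎

### A.7 The Log Link (Proof of Theorem 3.5)

If $1\le j\le L$ and $p^j/j!\le N$, then $L^j\le(p/j)^j\le N$. It follows that $k$ is finite and $k\le L/\log L$.

Under this link, $\mu_i=Ae^{\beta^\top x_i}$ with $0<A\le M(1/r+1/\tilde r)$.

**Upper bound.** If $k=0$, use complete randomization. Otherwise put $s=k/p\le1/(L\log L)$.

Let $H_\nu$, for $\nu\in\mathbb N_0^p$, be the orthonormal Hermite polynomials. Take $\psi_i=(s^{|\nu|/2}H_\nu(x_i))_\nu$. Mehler's formula gives

$$\langle\psi_i,\psi_j\rangle=(1-s^2)^{-p/2}\exp\left\{\frac{2s\,x_i^\top x_j-s^2(\|x_i\|^2+\|x_j\|^2)}{2(1-s^2)}\right\}. \tag{14}$$

Since $ps^2=ks\le1$, we may take $\xi^2=C\max_ie^{s\|x_i\|^2}$. Bounding the maximum by moments of order $s^{-1/2}$,

$$\mathbb E\xi^2\le C\big\{N(1-2\sqrt s)^{-p/2}\big\}^{\sqrt s}=C\exp\{k+O((L+k)\sqrt s)\}=e^{k+O(\sqrt L)}.$$

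The Hermite expansion of the mean is determined by

$$e^{\beta^\top x}=e^{\|\beta\|^2/2}\sum_\nu\frac{\beta^\nu}{\sqrt{\nu!}}H_\nu(x),\qquad \sum_{|\nu|=j}\frac{\beta^{2\nu}}{\nu!}=\frac{\|\beta\|^{2j}}{j!}.$$

Choose $h$ so that $\langle h,\psi_i\rangle$ is the part of $\mu_i$ with $|\nu|\le k$. This $h$ does not depend on $X$. The residual satisfies

$$\mathbb E\sum_i(\mu_i-\langle h,\psi_i\rangle)^2\le CN\sum_{j>k}\frac{b^{2j}}{j!}\le CN\frac{b^{2k}}{k!}.$$

Since $b^2/s\ge k$, the terms of the next sum are nondecreasing, and

$$\|h\|^2\le C\sum_{j\le k}\frac{(b^2/s)^j}{j!}\le C(k+1)\frac{b^{2k}}{k!}\Big(\frac pk\Big)^k.$$

Stirling's bound $(e/k)^k\le e\sqrt k/k!$ and the definition of $k$ now give

$$\|h\|^2\,\mathbb E\xi^2\le e^{O(\sqrt L)}\,\frac{b^{2k}}{k!}\cdot\frac{p^k}{k!}\le e^{O(\sqrt L)}\,\frac{Nb^{2k}}{k!}.$$

The upper bound follows from (3), because $1/\eta=\exp(L^{2/3})$.

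**Lower bound.** Take $\beta_0=\beta_T=0$, $\beta=b\theta$ and $\ell=k+2\le L$. Since $p^{k+1}/(k+1)!>N$,

$$d_\ell\ge\frac{(p-1)^\ell}{\ell!}\ge c\,\frac{p^{k+1}}{(k+1)!}\cdot\frac p{k+2}\ge cNL.$$

By (9), $\mathbb E[T^jP_\ell(T)]\ge0$ for every $j$, and $\mathbb E[T^\ell P_\ell(T)]=\alpha_1\cdots\alpha_\ell$. Expanding the exponential gives

$$\hat g_\ell(a)\ge a^\ell\alpha_1\cdots\alpha_\ell/\ell!.$$

When $\|x_i\|^2\ge p$, (10) and $\ell^2\le p$ therefore yield

$$\hat g_\ell(b\|x_i\|)^2\ge\frac{b^{2\ell}}{\ell!}\,e^{-4\ell^2/p}\ge\frac c{L^2}\cdot\frac{b^{2k}}{k!}.$$

With probability tending to one, at least $N/3$ subjects have $\|x_i\|^2\ge p$. Lemma A.1 and (4) give

$$\mathcal B^*\ge \frac{c}{L^2}\cdot\frac{Nb^{2k}}{k!}.$$

**The exponent.** Suppose $p=L^{\kappa+o(1)}$. The definition of $k$ and Stirling's formula give

$$k\log(ep/k)=L+O(\log L). \tag{15}$$

Since $L\le p/k\le p$, this shows that $k$ has order $L/\log L$. So $\log k\sim\log L$, and (15) gives

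$$k\sim\frac L{(\kappa-1)\log L}. \tag{16}$$

Hence $\log(b^{2k}/k!)\sim-L/(\kappa-1)$, as claimed. ∎

### A.8 The Limits for All Designs (Proof of Theorem 3.6)

By Lemma 3.1(iii), it suffices to consider $p\sim\lambda p^*$ with $\lambda=1-\epsilon$ or $\lambda=1+\epsilon$.

For the logit link, Theorem 3.3 gives

$$\mathcal B^*/\sqrt n=n^{(\lambda-1)/2+o(1)}.$$

For the log link, (16) with $\kappa=3$ gives $k\sim L/(2\log L)$, so $e^3b^4p/k^3\to\lambda$. By Theorem 3.5, Stirling's formula and (15),

$$\begin{aligned}\log\frac{\mathcal B^*}{\sqrt n}&=\frac L2+k\log\frac{eb^2}k+O(L^{2/3})\\&=\frac k2\log\frac{e^3b^4p}{k^3}+O(L^{2/3})\\&=\{\log\lambda+o(1)\}\frac L{4\log L}.\end{aligned}$$

For both links, $\mathcal B^*/\sqrt n$ tends to zero when $\lambda<1$ and to infinity when $\lambda>1$. The same upper estimates hold for the halving designs of Sections A.4 and A.7. Lemma 3.1(i) and (ii) give the two conclusions.

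The features depend only on $n$, $p$, the link and $X$. For the log link, their Gram matrix is (14). For the logit link, there are at most $N$ monomials. Weights giving $\xi^2\le2d$ in place of $\xi^2\le d$ can be computed in polynomially many operations (Khachiyan, 1996), and the factor $2$ does not affect the bounds. In both cases the design then runs $\lceil\log_2N\rceil$ Gram–Schmidt walks. ∎
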